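# LookingGlass: The Price of a Hidden Ranking for Smart Broadcasting in Recency-Monotone Feeds

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who wants her stories to be seen has to time them against a ranking mechanism that the platform usually keeps secret. How much does this secrecy cost her? In this paper, we answer this question for all *recency-monotone* feeds, in which an additional or a newer story never makes her less visible. Each story has a fixed price and an i.i.d. random engagement. The competing stories, the number of followers and the visibility loss are otherwise arbitrary.

We ask when an online algorithm can pay at most $\alpha$ times the visibility loss plus $\beta$ times the posting cost of every schedule chosen in hindsight. If she observes only her own loss, this is possible exactly when $1/\alpha+1/\beta\le 1$, and it is optimal to post at a rate proportional to that loss, as RedQueen does. If she knows the ranking, the boundary moves to $1/\alpha+e^{-\beta/\alpha}=1$, and a new algorithm, LookingGlass, comes arbitrarily close to it. The optimal competitive ratios are therefore $2$ and $e/(e-1)$. For $\alpha=1+\varepsilon$, secrecy raises $\beta$ exponentially, from about $\ln(1/\varepsilon)$ to about $1/\varepsilon$.

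We also consider oracles that react to the engagement of their own stories. Against them, the first result is unchanged. The second is unchanged if visibility depends on a single best score and a bound on the total loss is known. In general, a $\beta$ polylogarithmic in $1/\varepsilon$ suffices when the ranking is known.

## 1 Introduction

A story posted in a social network competes for the top of many feeds at once. Its position depends on its age, on the engagement it attracts and on what everyone else posts, through a rule that its author may not know. Can she still decide when to post almost as well as someone who knows both the rule and the future?

The when-to-post problem was studied empirically by Spasojevic et al. [1] and as a convex program by Karimi et al. [2]. Zarezade et al. [3, 4] cast it as a stochastic control problem and proposed RedQueen, which posts with an intensity proportional to the position of the user's latest story. Their derivation assumes chronological feeds and quadratic costs, and their comparison with a clairvoyant oracle is experimental. They leave open other losses, such as time at the top, and algorithmic feeds, for which they expect that one must know or reverse engineer the ranking. Upadhyay et al. [5] later approached general feeds and objectives with reinforcement learning, without competitive guarantees.

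In this paper, we address both open questions under one structural assumption, which we call recency monotonicity: adding a story, or replacing a story by a newer one with the same engagement, never increases the loss. We charge a fixed price per story, as the oracle in [3] does, instead of penalizing the squared intensity. A feed is *opaque* if the user sees only her own loss. It is *transparent* if she can also compute the current loss of any other posting history.

The table summarizes our results. Here $\beta$ is the factor on the oracle's posting cost that is needed to come within $1+\varepsilon$ of its visibility loss. The values for transparent feeds are infima.

| Feed | Oracle | Competitive ratio | Least $\beta$ |
|---|---|---|---|
| Opaque | schedule or adaptive | $2$ | $1+1/\varepsilon$ |
| Transparent | schedule | $e/(e-1)$ | $(1+\varepsilon)\ln(1+1/\varepsilon)$ |
| Transparent, single score, known loss bound | adaptive | $e/(e-1)$ | $(1+\varepsilon)\ln(1+1/\varepsilon)$ |
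| Transparent | adaptive | in $[e/(e-1),2]$ | $O(\log^2\frac1\varepsilon\,\log\log\frac1\varepsilon)$ |

The first three rows are tight. We do not determine the exact values in the last. Our setting departs from earlier work in two technical respects:

I. The loss may be any monotone function of the *whole* posting history. It need not be convex or submodular, and a new story need not reset it. In place of a linear program, we use a cascade of simulated broadcasters, each of which reacts only to the loss that the previous ones have avoided.

II. The effect of a story is random, and the oracle may react to its own luck. We handle this with a coupling in which the oracle uses the user's future engagement draws.

**Further related work.** For one chronological feed, minimizing position over time plus posting cost is the TCP acknowledgment problem. Dooly et al. [6] proved that its deterministic ratio is $2$. Karlin et al. [7] and Seiden [8] proved that its randomized ratio is $e/(e-1)$, as for ski rental [9]. The bound $e/(e-1)$ is also known for the Bahncard problem [7], cloud reservations [10] and age of information [11]. These results rely on the geometry of the particular problem or on a covering linear program [12]. That approach suits losses that depend only on the time of the latest story. We know of no earlier such bound for arbitrary monotone functions of the history, with or without random engagement.

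Bhore et al. [13] show that the deterministic ratio of TCP acknowledgment becomes logarithmic if only the *accumulated* cost of a batch is monotone. Our assumption concerns the loss *rate*. Harada et al. [14] bound regret against a given set of online experts, whereas we compare with clairvoyant schedules.

We borrow several ideas. The threshold rule below is the greedy algorithm of [6], and exponential weights on a family of threshold algorithms go back to [7, 9]. Our two trade-off curves also appear, with a different meaning, in ski rental with predictions [15]. Our proofs use Doob's optional skipping argument [16], reservation values as in search theory [17], and the amplification of monotone events by independent copies [18].

## 2 Preliminaries

We first describe posting histories and strategies, and then show how one strategy can catch up with another.

**Histories and strategies.** A *story* is a pair $(s,\xi)$, where $s\in[0,T]$ is its posting time and $\xi$ is a mark that describes its engagement. Marks are i.i.d. with law $\mu$, and each is revealed as soon as its story is posted. If $\mu$ is a point mass, we say that there are no marks. A *history* $x$ is a finite multiset of stories, and $x(t)$ is the part of it posted by time $t$.

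A *strategy* is a sequence of times $\tau_1\le\tau_2\le\cdots$ in $[0,T]\cup\{\infty\}$. Each $\tau_n$ is a measurable function of the first $n-1$ marks and of a random seed that is independent of the marks. We set $\tau_0=0$, write $N(t)$ for the number of stories posted by time $t$, and let $N=N(T)$. A *schedule* is a strategy whose times are deterministic.

**Domination.** We write $x\succeq y$ if the stories of $y$ can be matched injectively to stories of $x$ that have the same mark and are at least as recent. All our upper bounds rest on the following fact (proven in the Appendix).

**Proposition 1.** *Consider two strategies that post finitely many stories, and suppose that the first posts at distinct positive times $\tau_n$. Given a run $x$ of the first, one can construct on the same probability space a correctly distributed run $x^*$ of the second, with $N^*$ stories, and intervals $I_1,\dots,I_{N^*}$ such that:*

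1. *each $I_k$ is contained in a single gap $[\tau_{n-1},\tau_n)$;*
2. *$x(t)\succeq x^*(t)$ for every $t\in[0,T]$ outside these intervals.*

## 3 Problem Formulation

In this section, we define the losses that we allow, the information available to the broadcaster and the oracles that she competes with.

**Visibility losses.** A broadcaster with history $x$ suffers loss at rate $\ell(t,x)\ge0$ at time $t$. The measurable function $\ell$ encodes the ranking, the competing stories and the attention of all her followers. We assume that $\Lambda=\int_0^T\ell(t,\emptyset)\,dt$ is finite.

**Definition 2.** *The loss is recency monotone if $\ell(t,x)\le\ell(t,y)$ for all $t$ and all histories $x\succeq y$ on $[0,t]$.*

We assume this throughout. It covers the following cases.

1. *Chronological feeds.* Let $r_j(t)$ count the competing stories in follower $j$'s feed that are strictly newer than her latest story. The loss may be any time-varying nondecreasing function of $(r_j(t))_j$. Examples are position, squared position and time away from the top.
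2. *Algorithmic feeds.* Follower $j$'s feed gives her story $(s,\xi)$ a score $f_j(t,s,\xi)$ that is nondecreasing in $s$, and the competing stories have arbitrary scores. The loss may be any nondecreasing function of the positions of her best story, her second best story, and so on, in every feed.
3. *Single-score feeds.* Here
$$\ell(t,x)=g\Big(t,\max_{(s,\xi)\in x}h(s,\xi)\Big),\tag{1}$$
where $h$ is real valued and nondecreasing in $s$, $g(t,\cdot)$ is nonincreasing, and $\max\emptyset=-\infty$. Case 1 has this form with $h=s$. So does any nondecreasing loss on her best positions under the scores $a_j\,\xi\,e^{-w(t-s)}$, for positive $a_j,\xi,w$, with $h=\ln\xi+ws$.

Some assumption of this kind is needed. If a story became visible only after a delay, no online algorithm could prepare cheaply for one short and important visit at an unknown time, while an oracle would need a single story.

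**Opaque and transparent feeds.** An instance $(T,\mu,\ell)$ is fixed in advance. Random feeds that do not depend on her actions, such as Hawkes feeds, are covered by conditioning on their realization. In an *opaque* feed, she knows neither $\mu$ nor $\ell$, and she observes only her own marks and her own current loss. In a *transparent* feed, she knows $\mu$ and learns the whole function $\ell(t,\cdot)$ at time $t$. In both, she may know $T$ and may randomize.

**The when-to-post problem.** Given a price $q>0$ per story, her cost is
$$C=L+qN,\qquad L=\int_0^T\ell(t,x(t))\,dt .$$
An *adaptive oracle* is any strategy designed with knowledge of the entire instance. A *schedule oracle* is any schedule designed with this knowledge, like the oracle of [3]. Without marks, an adaptive oracle is just a mixture of schedules. We write $L^*$ for an oracle's expected loss and $K<\infty$ for its expected number of stories.

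**Definition 3.** *Let $\alpha,\beta>0$. An online algorithm is $(\alpha,\beta)$-competitive against a class of oracles if*
$$\mathbb E[C]\le\alpha L^*+\beta qK\tag{2}$$
*for every instance and every oracle in the class.*

The usual competitive ratio is the case $\alpha=\beta$.

## 4 Online Broadcasting Algorithms

In this section, we first analyze RedQueen on opaque feeds. We then build LookingGlass out of several copies of it for transparent feeds, and finally extend its guarantee to adaptive oracles. All proofs not given here are in the Appendix.

**Optimizing for an opaque feed.** For a parameter $\theta>0$, we use the name RedQueen for the rule that posts with intensity
$$u(t)=\ell(t,x(t-))/\theta .\tag{3}$$
The algorithm of [3] is the case in which $\ell$ is a weighted sum of chronological positions. Equivalently, she posts when the loss accumulated since her previous story reaches an independent exponential threshold of mean $\theta$. The *threshold rule* uses the constant threshold $\theta$ instead.

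**Theorem 4.** *For every recency-monotone loss and every adaptive oracle, both rules satisfy*
$$\theta\,\mathbb E[N]\le\mathbb E[L]\le L^*+\theta K.\tag{4}$$
*If $1/\alpha+1/\beta\le1$ and $\theta=q\beta/\alpha$, both are $(\alpha,\beta)$-competitive on opaque feeds against adaptive oracles.*

Eq. 4 also gives a guarantee that involves no price. For any $\theta$, it implies $\mathbb E[L]\le L^*/(1-K/\mathbb E[N])$ whenever $K<\mathbb E[N]$. In particular, RedQueen suffers at most twice the loss of any oracle that posts half as often.

**Optimizing for a transparent feed.** RedQueen keeps posting even when posting does not help. In a transparent feed, the broadcaster can let imaginary copies of herself try first, and spend her own stories only on loss that they have managed to avoid. Algorithm 1, which we name LookingGlass, does this with $m$ copies. A random one of them is real.

> **Algorithm 1: LookingGlass.**
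> **Input:** price $q$, threshold $\theta$ and number of copies $m$. Let $\rho=1+\theta/q$.
>
> 1. Draw $I\in\{1,\dots,m\}$ with $\mathbb P(I=i)=(\rho-1)\rho^{i-1}/(\rho^m-1)$.
> 2. Start $m$ empty histories $x_1,\dots,x_m$, each with a counter at zero.
> 3. At time $t$, let $\ell_i(t)=\ell(t,x_i(t))$, $M_i(t)=\max_{j\le i}\ell_j(t)$ and $M_0(t)=0$. Increase counter $i$ at rate
> $$y_i(t)=M_i(t)-M_{i-1}(t)=\big(\ell_i(t)-M_{i-1}(t)\big)_+ .$$
> 4. When counter $i$ reaches $\theta$, reset it and add a story to $x_i$. If $i=I$, post this story. Otherwise, simulate its mark with an independent draw from $\mu$.

Copy $i$ depends only on the earlier copies and on its own marks, and it posts at most $\Lambda/\theta$ times. The algorithm tracks $m$ losses and solves no optimization problem. For $m=1$, it is the threshold rule.

Its analysis compares both the algorithm and the oracle with the loss of the currently worst copy.

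**Lemma 5.** *Let $\ell$ be recency monotone and let $G=\int_0^TM_m(t)\,dt$.*

1. *LookingGlass satisfies $\mathbb E[C]\le\mathbb E[G]/(1-\rho^{-m})$.*
2. *Every adaptive oracle has $m$ possibly dependent runs $x^*_1,\dots,x^*_m$ such that*
$$\mathbb E[G]\le m\theta K+\int_0^T\mathbb E\Big[\max_i\ell(t,x_i^*(t))\Big]dt .$$

If there are no marks and the oracle is a schedule, its $m$ runs coincide, and hence
$$\mathbb E[C]\le\frac{L^*+m\theta K}{1-\rho^{-m}}.\tag{5}$$

If there are marks, let $\bar\ell(t,X)$ be the expected loss of a multiset $X$ of posting times when its marks are drawn independently. Coupling the marks along a matching shows that $\bar\ell$ is a recency-monotone loss without marks. Every schedule has the same expected cost under $\ell$ and $\bar\ell$, and LookingGlass run on $\bar\ell$ follows a schedule once $I$ is drawn. Thus Eq. 5 still holds. Finally, if $\theta=q\beta/(\alpha m)$, then $\rho^m\to e^{\beta/\alpha}$ as $m\to\infty$. This proves the following theorem.

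**Theorem 6.** *Let $1/\alpha+e^{-\beta/\alpha}<1$. Choose $m$ such that $1/\alpha+(1+\frac{\beta}{\alpha m})^{-m}\le1$, and let $\theta=q\beta/(\alpha m)$. Then LookingGlass, run on $\bar\ell$, is $(\alpha,\beta)$-competitive against schedule oracles on all transparent recency-monotone feeds.*

For $\theta=q/m$, Eq. 5 gives the ratio $1/(1-(1+1/m)^{-m})$. This is $2$ for one copy, $1.8$ for two and below $1.63$ for ten, and it tends to $e/(e-1)$.

**Optimizing against an adaptive oracle.** An adaptive oracle can repost after a story fails and stay silent after one succeeds, which no schedule can imitate. For single-score feeds, we lose nothing against this stronger oracle. We run LookingGlass on a fractional relaxation, and we realize each fractional story by posting until the best score passes a reservation value.

**Theorem 7.** *Let $1/\alpha+e^{-\beta/\alpha}<1$. On transparent feeds of the form of Eq. 1, there is an online algorithm that, given any upper bound $\bar\Lambda$ on $\Lambda$, is $(\alpha,\beta)$-competitive against adaptive oracles.*

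The bound $\bar\Lambda$ only sets a step size. For general losses, Algorithm 1 itself, with simulated marks, keeps the overhead polylogarithmic.

**Theorem 8.** *Let $0<\varepsilon\le1$, $\theta=q$ and $m=\lceil\log_2(1/\varepsilon)\rceil+2$. On all transparent recency-monotone feeds, LookingGlass is*
$$\big(1+\varepsilon,\ 8m(m+1)\lceil\log_2 2m\rceil\big)\text{-competitive}$$
*against adaptive oracles.*

## 5 Lower Bounds

In this section, we show that Theorems 4, 6 and 7 are tight. Both lower bounds use one follower and losses in $\{0,1\}$. They hold for randomized algorithms, even if Eq. 2 is relaxed by an additive constant that does not depend on the instance.

**Opaque feeds.** A broadcaster who stays invisible cannot tell whether she should keep posting or just wait. This uncertainty removes the usual benefit of randomization.

**Theorem 9.** *If $1/\alpha+1/\beta>1$, no online algorithm is $(\alpha,\beta)$-competitive on opaque recency-monotone feeds. This holds against schedule oracles on feeds without marks, and against adaptive oracles on single-score feeds.*

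**Transparent feeds.** The worst case already occurs in the simplest feed, even when its law is known.

**Theorem 10.** *If $1/\alpha+e^{-\beta/\alpha}>1$, no online algorithm is $(\alpha,\beta)$-competitive against schedule oracles on transparent feeds. This holds for time away from the top of one chronological Poisson feed of known rate.*

**Regret.** The same gap can be stated additively. Let $R(T,K)$ be the minimax value of $\mathbb E[C]$ minus the cost of the best schedule with at most $K$ stories.

**Corollary 11.** *Consider recency-monotone losses in $[0,1]$ with $q=1$, where $T$ and the integer $1\le K\le T$ are known. On opaque feeds,*
$$\tfrac12\big(\sqrt{KT}-3K\big)\le R(T,K)\le2\sqrt{KT}.$$
*On transparent feeds, $R(T,K)\le K(\ln(T/K)+2)$, and $R(T,K)\sim K\ln(T/K)$ as $T/K\to\infty$.*

## 6 Conclusions

In this paper, we determined how well a broadcaster can compete with the best schedule in hindsight on recency-monotone feeds. She does not need to reverse engineer the ranking to come within a factor of two: RedQueen achieves this, and no algorithm with the same information does better. Knowing the ranking lowers the ratio to $e/(e-1)$. For bounded losses, it also lowers the regret from the square root of the horizon to its logarithm.

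Several questions remain. We have not found the exact ratio for general transparent feeds against adaptive oracles, which lies between $e/(e-1)$ and $2$. Our assumption excludes platforms that penalize frequent posting, as well as stories whose scores rise with age. Finally, our results are worst-case guarantees, and it would be useful to measure the gain of LookingGlass on real feeds.

## Appendix

### Proof of Proposition 1

Let the first strategy take its marks from an infinite i.i.d. sequence $\eta_1,\eta_2,\dots$. Give the second strategy an independent seed, and call its posting times $\sigma_k$. Set $n_0=0$. Once $\sigma_k$ is determined, let
$$n_k=\min\{n>n_{k-1}:\tau_n>\sigma_k\},$$
and use $\eta_{n_k}$ as the second strategy's $k$-th mark. If $\sigma_k=\infty$, let $n_k=n_{k-1}+1$. In words, the second strategy takes the first mark that neither strategy has seen yet.

*The law is correct.* Let $\mathcal F_n$ be generated by both seeds and $\eta_1,\dots,\eta_n$. The times $\tau_1,\dots,\tau_n$ are $\mathcal F_{n-1}$-measurable, and $\sigma_k$ is a function of the seed and $\eta_{n_1},\dots,\eta_{n_{k-1}}$. By induction on $k$, each event $\{n_1=j_1,\dots,n_k=j_k\}$ therefore lies in $\mathcal F_{j_k-1}$. Since $\eta_{j_k}$ is independent of $\mathcal F_{j_k-1}$, the mark $\eta_{n_k}$ has law $\mu$ and is independent of the second strategy's seed and earlier marks.

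*The intervals.* For $k\le N^*$, let
$$I_k=\big[\max(\sigma_k,\tau_{n_{k-1}}),\ \tau_{n_k}\big).$$
By the minimality of $n_k$, either $n_k-1=n_{k-1}$ or $\tau_{n_k-1}\le\sigma_k$. In both cases, $I_k\subseteq[\tau_{n_k-1},\tau_{n_k})$.

Suppose that $t\in[0,T]$ lies in no $I_k$. We show by induction that $\sigma_k\le t$ implies $\tau_{n_k}\le t$. If $\sigma_k\le t$, then $\tau_{n_{k-1}}\le t$, by the induction hypothesis or because $\tau_0=0$. So the left endpoint of $I_k$ is at most $t$, and since $t\notin I_k$, so is the right endpoint.

Thus $k\mapsto n_k$ matches the stories of $x^*(t)$ injectively to later stories of $x(t)$ with the same marks. ∎

### Proof of Theorem 4

Couple the rule with the oracle by Proposition 1. Outside the intervals $I_k$, the rule's loss rate is at most the oracle's. Hence
$$\mathbb E[L]\le L^*+\mathbb E\sum_{k\le N^*}\int_{I_k\cap[0,T]}\ell(t,x(t))\,dt.\tag{6}$$

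For the threshold rule, every gap carries loss at most $\theta$, and every completed gap carries exactly $\theta$. This gives both inequalities in Eq. 4.

For RedQueen, let $\mathcal G_t$ be generated by the whole sequence $(\eta_n)$, the oracle's seed and $(N(s))_{s\le t}$. The exponential thresholds are independent of the marks and of that seed. Therefore $N(t)-\int_0^tu(s)\,ds$ is a $\mathcal G$-martingale, whose compensator is at most $\Lambda/\theta$. In particular, $\theta\,\mathbb E[N]=\mathbb E[L]$.

When $\sigma_k\le T$, the index $n_k=\max(n_{k-1},N(\sigma_k))+1$ is known at time $\sigma_k$, and hence so is $\sigma_{k+1}$. By induction, all $\sigma_k$ are stopping times, and so are the endpoints of $I_k$. Let $a_k\le b_k$ be these endpoints truncated at $T$, with $a_k=b_k=T$ if $\sigma_k=\infty$. Optional stopping gives
$$\mathbb E\int_{a_k}^{b_k}\ell(t,x(t))\,dt=\theta\,\mathbb E[N(b_k)-N(a_k)]\le\theta\,\mathbb P(\sigma_k\le T).$$
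Summing over $k$ in Eq. 6 proves Eq. 4.

Finally, for $\theta=q\beta/\alpha$,
$$\mathbb E[C]\le\Big(1+\frac q\theta\Big)(L^*+\theta K)=\Big(\frac1\alpha+\frac1\beta\Big)(\alpha L^*+\beta qK).\qquad∎$$

### Proof of Lemma 5

The joint law of the $m$ copies does not depend on $I$, so we may take $I$ to be independent of them. Let $G_i=\int_0^TM_i(t)\,dt$.

*Part 1.* Copy $i$ has loss at most $G_i$ and posts at most $(G_i-G_{i-1})/\theta$ stories. Its cost is therefore at most
$$G_i+\frac q\theta(G_i-G_{i-1})=\frac{\rho G_i-G_{i-1}}{\rho-1}.$$
Averaging over $I$ gives the telescoping sum
$$\sum_{i=1}^m\frac{\rho^iG_i-\rho^{i-1}G_{i-1}}{\rho^m-1}=\frac{G}{1-\rho^{-m}}.$$

*Part 2.* Copy $i$ is a strategy whose seed consists of the marks of the earlier copies. Apply Proposition 1 to it and the oracle. This gives a run $x_i^*$ with $N_i^*$ stories, and a set $B_i$ that is a union of $N_i^*$ intervals. Counter $i$ gains at most $\theta$ in any gap, so
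$$\int_{B_i\cap[0,T]}y_i(t)\,dt\le\theta N_i^*.\tag{7}$$

Fix $t$, and let $\lambda=\max_j\ell(t,x_j^*(t))$. If $t\notin B_i$, then $\ell_i(t)\le\lambda$ by monotonicity. In that case,
$$y_i(t)=\min(M_i(t),\lambda)-\min(M_{i-1}(t),\lambda).$$
Indeed, either $M_i(t)=M_{i-1}(t)$ and both sides vanish, or $M_{i-1}(t)<M_i(t)=\ell_i(t)\le\lambda$.

The right-hand sides are nonnegative for all $i$, and their sum over all $i$ is at most $\lambda$. Hence
$$\sum_{i:\,t\notin B_i}y_i(t)\le\max_j\ell(t,x_j^*(t)).\tag{8}$$
Since $G=\sum_i\int_0^Ty_i(t)\,dt$ and $\mathbb E[N_i^*]=K$, Eqs. 7 and 8 give the claim. ∎

### Proof of Theorem 7

Let $p_s(v)=\mathbb P(h(s,\xi)>v)$, which is nondecreasing in $s$. For a finite measure $\nu$ on $[0,T]$, define
$$F_{\nu,t}(v)=\Big(1-\int_{[0,t]}p_s(v)\,\nu(ds)\Big)_+ .$$
This is the distribution function of a random variable $V$ in $[-\infty,\infty)$. Let $\hat\ell(t,\nu)=\mathbb E[g(t,V)]$. We identify a schedule $X$ with its counting measure, and we fix a step size $\delta>0$.

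*Step 1: the relaxation bounds the oracle.* Let $\nu^*$ be the mean measure of the oracle's posting times, which has total mass $K$. Each mark is independent of the time of its own story. By the union bound, the oracle's best score at time $t$ exceeds $v$ with probability at most $1-F_{\nu^*,t}(v)$. Since $g(t,\cdot)$ is nonincreasing,
$$\int_0^T\hat\ell(t,\nu^*)\,dt\le L^*.$$

*Step 2: discretization.* Let $X^*$ be the schedule with $\lfloor\nu^*[0,t]/\delta\rfloor$ points in $[0,t]$ for every $t$. Then $\delta|X^*|\le K$. Moreover, $\delta X^*(J)\ge\nu^*(J)-\delta$ for every interval $J$ of the form $[a,t]$ or $(a,t]$.

The superlevel sets of $s\mapsto p_s(v)\in[0,1]$ on $[0,t]$ are such intervals. Integrating over the levels gives $F_{\delta X^*,t}\le F_{\nu^*,t}+\delta$. Since $g(t,\cdot)$ is nonincreasing with values in $[0,\ell(t,\emptyset)]$, integrating over its levels in turn gives
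$$\int_0^T\hat\ell(t,\delta X^*)\,dt\le L^*+\delta\Lambda .$$

*Step 3: solving the relaxation online.* The function $(t,X)\mapsto\hat\ell(t,\delta X)$ is a recency-monotone loss without marks, and she can evaluate it at time $t$. Run LookingGlass on it with price $\delta q$ and threshold $\delta\theta$, so that $\rho$ is still $1+\theta/q$. By Eq. 5, its output $X$ satisfies
$$\mathbb E\Big[\int_0^T\hat\ell(t,\delta X)\,dt+\delta q|X|\Big]\le\frac{L^*+\delta\Lambda+m\theta K}{1-\rho^{-m}}.\tag{9}$$

*Step 4: rounding without loss.* Condition on $I$, so that $X$ is deterministic. Suppose that her best score has distribution function $F$ when a point of $X$ arrives at time $s$, and write $p=p_s$. We show how she can change $F$ into $(F-\delta p)_+$ with at most $\delta$ stories in expectation.

The function $F-\delta p$ is nondecreasing and right-continuous on $[-\infty,\infty)$, and it tends to $1$. Let $w$ be the least point at which it is nonnegative. Consider two rules, both executed at time $s$.

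- Rule A posts until her best score is at least $w$. It posts nothing if $w=-\infty$ or $F(w-)=0$. Otherwise, it posts $F(w-)/p(w-)\le\delta$ stories in expectation.
- Rule B, defined when $p(w)>0$, posts until her best score exceeds $w$. It posts $F(w)/p(w)\ge\delta$ stories in expectation.

If $p(w)>0$, she randomizes independently between the two rules so that the expected number of stories is exactly $\delta$. If $p(w)=0$, she uses rule A.

Afterwards, her best score is at least $w$. So the new distribution function vanishes below $w$, as does $(F-\delta p)_+$. Now let $v\ge w$. She posts only while her best score is at most $v$, and each story lifts it above $v$ with probability $p(v)$. The probability that it exceeds $v$ therefore grows by $p(v)$ times the expected number of stories. This equals $\delta p(v)$, also when $p(w)=0$, since then $p(v)=0$.

By induction over the points of $X$, her best score at time $t$ has distribution function $F_{\delta X,t}$. Her expected cost is thus at most the left-hand side of Eq. 9.

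*Step 5: the parameters.* Let $\theta=q\beta/(\alpha m)$, with $m$ so large that $1/(1-\rho^{-m})<\alpha$. Every run of the oracle either posts a story or loses $\Lambda$, so $L^*+qK\ge\min(\Lambda,q)$. For $\delta=\gamma\min(1,q/\bar\Lambda)$, it follows that $\delta\Lambda\le\gamma(L^*+qK)$. If $\gamma>0$ is small enough, depending only on $\alpha$, $\beta$ and $m$, the right-hand side of Eq. 9 is at most $\alpha L^*+\beta qK$. ∎

### Proof of Theorem 8

Fix an adaptive oracle, and let $\pi(t,v)$ be the probability that its loss rate at time $t$ exceeds $v$. Then $L^*=\int_0^T\!\int_0^\infty\pi(t,v)\,dv\,dt$.

Merging $r$ independent runs of this oracle in time order gives another adaptive oracle, with $rK$ stories in expectation. Its history dominates each of the $r$ runs, so its loss rate exceeds $v$ with probability at most $\pi(t,v)^r$. We apply part 2 of Lemma 5 to the merged oracle and take a union bound over its $m$ runs. For every integer $r\ge1$, this gives
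$$\mathbb E[G]\le mqrK+\int_0^T\!\!\int_0^\infty\min\big(1,m\,\pi(t,v)^r\big)\,dv\,dt.\tag{10}$$

The left-hand side does not depend on $r$, so we may average over a random $r$. Let $n=2^m$ and $a=\lceil\log_22m\rceil$. Let $J\in\{1,\dots,n\}$ satisfy $\mathbb P(J\ge j)=\min(1,4/j)$ for $j\le n$, and take $r=aJ$. We claim that
$$\mathbb E\big[\min(1,m\pi^{aJ})\big]\le\frac{\pi}{1-1/n}\qquad\text{for all }\pi\in[0,1].\tag{11}$$
Write $d=1-\pi$. There are three cases.

- If $d\ge1/2$, then $m\pi^{aJ}\le m2^{1-a}\pi\le\pi$.
- If $1/n\le d<1/2$, then $\lceil1/d\rceil\le\min(n,2/d)$, so $J\ge1/d$ with probability at least $2d$. On this event, $\pi^J\le1/e$ and hence $m\pi^{aJ}\le1/2$. The expectation is therefore at most $1-d=\pi$.
- If $d<1/n$, the right-hand side of Eq. 11 exceeds $1$.

Moreover, $\mathbb E[J]\le4(1+\ln n)\le4(m+1)$. Eqs. 10 and 11 now give
$$\mathbb E[G]\le\frac{L^*}{1-2^{-m}}+4am(m+1)\,qK .$$
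Since $\theta=q$, we have $\rho=2$, and part 1 of Lemma 5 gives $\mathbb E[C]\le\mathbb E[G]/(1-2^{-m})$. Finally, $2^{-m}\le\varepsilon/4$ implies $(1-2^{-m})^{-2}\le1+\varepsilon\le2$. ∎

### Proof of Theorem 9

Let $s=1/\alpha+1/\beta$, let $\kappa>0$ be small, and set $T=\kappa^{-2}$. Draw one of the following two instances without marks.

- With probability $1/(\alpha s)$, the follower leaves at a hidden time: $\ell(t,x)=\mathbb 1[t<Z]$, where $Z$ is exponential with rate $\alpha\kappa$. The oracle never posts, so $\alpha\,\mathbb E[L^*]\le1/\kappa$.
- With probability $1/(\beta s)$, she is shown only after a hidden number of stories: $\ell(t,x)=\mathbb 1[|x|<H]$, where $\mathbb P(H>n)=e^{-\beta\kappa qn}$ for integers $n\ge0$. The oracle posts $H$ stories at time $0$, so $L^*=0$ and $\beta q\,\mathbb E[K]=\beta q/(1-e^{-\beta\kappa q})\le1/\kappa+\beta q$.

Fix the algorithm's seed, and consider its run on the constant loss $1$. This run costs at least $T$. Parametrize it by the cost $c\in[0,T]$ spent so far, regarding each price $q$ as paid continuously while time stands still. Write $c=a(c)+b(c)$, where $a(c)$ is the elapsed time and $b(c)$ is the amount spent on stories.

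On the first instance, the algorithm follows this run until time $Z$. So $C\ge c$ whenever $Z>a(c)$, which has probability $e^{-\alpha\kappa a(c)}$. On the second instance, it follows this run up to and including its $H$-th story. So $C\ge c$ whenever $qH\ge b(c)$, which has probability at least $e^{-\beta\kappa b(c)}$. By convexity,
$$\mathbb P(C\ge c)\ge\frac{e^{-\alpha\kappa a(c)}}{\alpha s}+\frac{e^{-\beta\kappa b(c)}}{\beta s}\ge e^{-\kappa c/s}.$$

Integrate over $c\in[0,T]$ and average over the seed. If Eq. 2 holds up to an additive constant $c_0$, then
$$\frac s\kappa\big(1-e^{-1/(s\kappa)}\big)\le\frac1\kappa+\beta q+c_0 .$$
Letting $\kappa\to0$ gives $s\le1$.

For single-score feeds, take marks in $\{0,1\}$ and let a story's score be its mark. In the first instance, all marks are $0$. In the second, a mark is $1$ with probability $1-e^{-\beta\kappa q}$, and the loss is $1$ until she has a story with mark $1$. The adaptive oracle posts at time $0$ until it draws such a mark. The index of the first mark $1$ has the law of $H$, so the same argument applies. ∎

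### Proof of Theorem 10

Competing stories arrive at time $0$ and then as a Poisson process of rate $1/q$. The loss is $1$ unless her latest story is at least as recent as the latest competing story.

Each of her posting times is a stopping time. By memorylessness, each story keeps her at the top for an expected time of at most $q$. Therefore $\mathbb E[L]\ge T-q\,\mathbb E[N]$, and every online algorithm has
$$\mathbb E[C]\ge T.\tag{12}$$

For each arrival in $[0,T]$, let $W$ be the time until the next arrival. The oracle posts at the arrival exactly when $\alpha W>\beta q$. There are $1+T/q$ such arrivals in expectation, and each gap is independent of the time at which it starts. Hence
$$\mathbb E[\alpha L^*+\beta qK]\le\Big(1+\frac Tq\Big)\mathbb E[\min(\alpha W,\beta q)]=(T+q)\,\alpha\big(1-e^{-\beta/\alpha}\big).$$
Letting $T\to\infty$ shows that Eq. 2, even with an additive constant, requires $\alpha(1-e^{-\beta/\alpha})\ge1$. ∎

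### Proof of Corollary 11

*Upper bounds.* By Eq. 4, the regret of RedQueen is at most $L^*/\theta+\theta K\le T/\theta+\theta K$. Take $\theta=\sqrt{T/K}$.

For transparent feeds, let $\varepsilon=K/T$, $\alpha=1+\varepsilon$ and $\beta=\ln(1/\varepsilon)+2$. Then
$$(1+\varepsilon)\ln(1+1/\varepsilon)\le\ln(1/\varepsilon)+\ln2+1<\beta,$$
so Theorem 6 applies. The regret is at most $\varepsilon T+(\beta-1)K=\beta K$.

*Lower bound for opaque feeds.* Divide $[0,T]$ into $K$ blocks of length $B=T/K$, and draw an independent uniform time $z_j$ in each block $j$. During block $j$, the loss is $1$ unless she has a story posted at or after $z_j$. This loss is recency monotone. The loss before $z_j$ is unavoidable, and the schedule $\{z_1,\dots,z_K\}$ pays only $1$ more per block.

Condition on the seed and on the earlier blocks. While her loss remains $1$, the algorithm follows a fixed plan. Suppose that this plan has $n$ stories in the first half of the block. With probability $1/2$, the time $z_j$ lies in the second half, and she pays for all $n$.

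These stories cut the first half into pieces of lengths $d_0,\dots,d_n$. If $z_j$ falls inside a piece, her loss continues until the end of that piece. This adds expected loss at least $\sum_id_i^2/(2B)\ge B/(8(n+1))$. Her expected regret in the block is therefore at least
$$\frac n2+\frac{B}{8(n+1)}-1\ge\frac{\sqrt B-3}{2}.$$
Summing over the $K$ blocks gives the bound.

*Lower bound for transparent feeds.* Use the Poisson feed of Theorem 10, for which Eq. 12 holds. Fix $\gamma\in(0,1)$, and place $\lfloor B/d\rfloor$ disjoint open cells of length $d=(1-\gamma)\ln B$ in each block. Each cell contains no arrival with probability $B^{\gamma-1}$, independently of the others. So a block has an empty cell with probability $1-o(1)$ as $B\to\infty$.

Consider the schedule that posts at the start of one empty cell in every block that has one. It uses at most $K$ stories, and its expected cost is at most $T-(1-o(1))K(d-1)$. Since $\gamma$ is arbitrary, $R(T,K)\ge(1-o(1))K\ln(T/K)$. ∎
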